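\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsmath,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Memory-Renewal-Load Trade-off of Proactive D2D Coded Caching within a Factor of Two for Large Libraries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proactive coded caching protects a device-to-device (D2D) network from an attacker who copies the users' caches one after another. The existing scheme replaces the whole file cache in every update, and it is not known how much of this work is necessary. In this paper, we study the trade-off among cache size, delivery load, and the number of fresh bits that each cache absorbs per update. We require perfect privacy against an attacker who copies one file cache between consecutive updates and does not observe the updates. For every number of users and large libraries, we determine the feasible pairs of cache size and renewal rate exactly, and the optimal load within a factor of two, among all linear and nonlinear schemes. If each update supplies a fraction $\beta$ of the library size, the load is at least $\sqrt{2/\beta}-1/2$ for every cache size. With many users and enough memory, a load of $2/\sqrt{\beta}+1$ suffices, whereas full renewal gives $1/\beta+1$.
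\end{abstract}

\section{INTRODUCTION}
Caching moves traffic away from busy hours. Content is stored at the users in a \emph{placement phase}, and their requests are served in a later \emph{delivery phase}. Maddah-Ali and Niesen \cite{MN} showed that suitable placement lets one coded transmission serve many users. Ji, Caire, and Molisch \cite{JCM} obtained a similar gain in device-to-device (D2D) networks, where only the users transmit.

File privacy asks that a user learn nothing beyond the file it requests. It was achieved in \cite{RPKP} by caching shares of a ramp secret sharing scheme \cite{BM}. Zewail and Yener \cite{ZY} treated D2D networks, and Ma and Shao \cite{MS} treated colluding users served by a server. Recent work gives the exact trade-off for three users \cite{FLK1} and a gap of $9/2$ under joint file and demand privacy \cite{FLK2}. The caches in these works are static. In a D2D network, an attacker who copies every static cache once obtains the library.

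Zhang, Lin, and Cheng \cite{ZLC} therefore combined D2D coded caching with proactive secret sharing \cite{OY,HJKY}. Their users repeatedly add a random sharing of zero to the cached shares. Their analysis counts memory and delivery load, but not the updates, each of which is as large as the file cache when all files are protected. The cost of refreshing shares has been studied for storage alone, e.g., in \cite{BELO,FNR}. In that setting there are no requests, and the shares need not overlap so as to allow multicasting.

This paper asks how much renewal is needed to sustain a given delivery load. Let there be $N$ files, and let each user absorb the equivalent of $b$ files per update. The scheme of \cite{ZLC} has load $1+N/b$. For large libraries and an attacker who copies one cache per update period, we characterize the three-way trade-off within a factor of two in the load. With many users and ample memory, the optimal load has order $\sqrt{N/b}$ for $b\le N$. Hence a load $R$ needs a renewal rate of order $N/R^2$, and no amount of exposed memory can replace it. To our knowledge, no earlier converse relates renewal to delivery load.

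The main tool is a decomposition that assigns to any scheme a distribution of its memory over \emph{lifetimes}. Memory of lifetime $z$ helps only groups of more than $z$ users to learn about the files. We combine this with a D2D version of the successive decoding bound of Yu, Maddah-Ali, and Avestimehr \cite{YMA2}, who obtained a factor of about two for ordinary coded caching. Each lifetime is then matched by an explicit scheme. The scheme uses the multicast pattern of \cite{JCM,ZY} with a raised privacy threshold, as in \cite{MS}, and compresses both the caches and the signals. Omitting linearly dependent signals goes back to \cite{YMA1}, and related multilinear algebra is used for storage codes in \cite{DLW}.

Paper Organization: Section \ref{sec-model} gives the model. Section \ref{sec-main} states the results and constructs the scheme, and Section \ref{sec-example} illustrates it. Section \ref{sec-perf} contains a numerical comparison, the converse, and the proof of the factor of two. Section \ref{sec-end} concludes.

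\textbf{Notation}: For integers, $[n]=\{0,\ldots,n-1\}$ and $[n_1,n_2]=\{n_1,\ldots,n_2\}$. We write $x^+=\max\{x,0\}$, and $\binom nj=0$ if $j<0$ or $j>n$. A set used as a subscript denotes the corresponding tuple. A vector \emph{dominates} another if it is at least as large in every coordinate.

\section{SYSTEM MODEL}\label{sec-model}
We use the architecture of \cite{ZLC}. The library $\mathcal W=(W_0,\ldots,W_{N-1})$ consists of independent uniform files of $B$ bits. The set of users is $\mathcal U=[U]$, where $N\ge U\ge2$. Time is divided into epochs $t=0,1,\ldots$, separated by updates. In epoch $t$, user $u$ holds $Z_u^{(t)}=(Z_{0,u}^{(t)},Z_{1,u})$. The \emph{file cache} $Z_{0,u}^{(t)}$ has $M_0B$ bits and can be attacked. The \emph{key cache} $Z_{1,u}$ has $M_1B$ bits, is fixed, and cannot be attacked.

\subsection{Placement Phase}
\begin{itemize}
\item \textbf{Prefetching Stage:} The server produces $Z_{\mathcal U}^{(0)}$ by an arbitrary randomized function of $\mathcal W$.
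\item \textbf{Renewal Stage:} Update $t\geq1$ uses a random vector $\mathbf P^{(t)}=(P_u^{(t)})_{u\in\mathcal U}$, independent of the library, the initial caches, and the earlier vectors jointly. Its components may be correlated in any way, and each has at most $bB$ bits. User $u$ computes
\[
Z_{0,u}^{(t)}=\psi_u^{(t)}\big(P_u^{(t)},Z_u^{(t-1)}\big)
\]
and erases $P_u^{(t)}$ and its old file cache. The functions $\psi_u^{(t)}$ are arbitrary. We call $b$ the \emph{renewal rate}.
\end{itemize}

\subsection{Delivery Phase}
Delivery takes place once, in an epoch $T$ that is not known in advance. Given the demands $\mathbf d\in[N]^U$, user $u$ broadcasts a function $X_{u,\mathbf d}$ of $T$, $\mathbf d$, and $Z_u^{(T)}$. The tuple $X_{\mathbf d}$ of all signals has at most $RB$ bits, and $R$ is the \emph{load}.

\subsection{System Constraints}
The following must hold for all $T$, $\mathbf d$, and $u$.
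\begin{itemize}
\item \textbf{Correctness:}
\begin{equation}\label{eq-correct}
H(W_{d_u}\mid X_{\mathbf d},Z_u^{(T)})=0.
\end{equation}
\item \textbf{File Privacy:} A user learns nothing about the other files:
\begin{equation}\label{eq-user}
I\big((W_i)_{i\ne d_u};X_{\mathbf d},Z_u^{(0)},\ldots,Z_u^{(T)}\big)=0.
\end{equation}
An attacker who copies one file cache per epoch learns nothing. That is, for all $v_0,\ldots,v_T\in\mathcal U$,
\begin{equation}\label{eq-attack}
I\big(\mathcal W;Z_{0,v_0}^{(0)},\ldots,Z_{0,v_T}^{(T)}\big)=0.
\end{equation}
\item \textbf{Security:}
\begin{equation}\label{eq-secure}
I(\mathcal W;X_{\mathbf d})=0.
\end{equation}
\end{itemize}

In \cite{ZLC}, the attacker is only required to miss some part of each file. That condition can be met by protecting one symbol per file, so it forces no positive renewal rate. We use \eqref{eq-attack} instead. The shares of \cite{ZLC} satisfy it when every update covers all files.

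\begin{definition}
A tuple $(M_0,M_1,b,R)$ is \emph{achievable} if it is a limit of tuples for which a scheme satisfying \eqref{eq-correct}--\eqref{eq-secure} exists for some $B$.
\end{definition}

The achievable set is convex, since independent schemes can be run on disjoint parts of the files.

\section{MAIN RESULTS}\label{sec-main}
For positive integers $l,z$ with $l+z\le U$, let
\begin{equation}\label{eq-points}
m_{l,z}=\frac1{U-z}\left(1+\frac{(U+z-1)(l-1)}{U-z-l+1}\right),\qquad
R_{l,z}=\frac Ul+\frac{U(z-1)}{U-z}.
\end{equation}

\begin{theorem}\label{th-scheme}
For all such $l$ and $z$, the following tuple is achievable:
\[
(M_0,M_1,b,R)=\left(Nm_{l,z},\ \frac1l+\frac{U+z-2}{U-z},\ \frac{Nm_{l,z}}z,\ R_{l,z}\right).
\]
\end{theorem}

For $z=1$ we get $M_0=b=Nl/(U-l)$ and $R=U/l$, as in \cite{ZLC}. The key size is then $1+1/l$, as in \cite{ZY}. The smaller key size in \cite{ZLC} relies on computational key derivation.

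\begin{theorem}\label{th-converse}
If $(M_0,M_1,b,R)$ is achievable, there are $\lambda_1,\ldots,\lambda_U\ge0$ with
\begin{equation}\label{eq-budget}
\sum_z\lambda_z\le M_0,\qquad \sum_z\frac{\lambda_z}z\le b,
\end{equation}
such that $F(s)=\sum_z\lambda_z(s-z)^+$ satisfies $F(U)+UM_1\ge N$ and
\begin{equation}\label{eq-converse}
R\ge\sum_{s=1}^{U-1}\frac U{U-s}\left(1-\frac{F(s)+sM_1}{N-s+1}\right)^+.
\end{equation}
\end{theorem}

Let $\mathcal R$ be the closed convex set of triples that dominate a convex combination of the points $(m_{l,z},m_{l,z}/z,R_{l,z})$ with $z\le U/2$. For these points, Theorem \ref{th-scheme} has $M_1<4$. Hence $(mN,4,\beta N,R)$ is achievable whenever $(m,\beta,R)\in\mathcal R$.

\begin{theorem}\label{th-gap}
Let $N>U(M_1+1)$ and $\gamma=N/(N-U(M_1+1))$. If $(M_0,M_1,b,R)$ is achievable, then
\[
(\gamma M_0/N,\ \gamma b/N,\ 2\gamma R)\in\mathcal R.
\]
\end{theorem}

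For large libraries, fix $U$ and any constant $M_1\ge4$. With $\inf\emptyset=\infty$, define
\begin{align*}
R^*(m,\beta)&=\liminf_{N\to\infty}\ \inf\{R:(mN,M_1,\beta N,R)\text{ is achievable}\},\\
\bar R(m,\beta)&=\inf\{R:(m,\beta,R)\in\mathcal R\}.
\end{align*}

\begin{corollary}\label{co-two}
For all $U\ge2$ and $m,\beta\geq0$,
\[
\tfrac12\bar R(m,\beta)\le R^*(m,\beta)\le\bar R(m,\beta).
\]
Moreover, $R^*(m,\beta)$ is finite if and only if $(m,\beta)$ dominates a convex combination of the points $\big(\frac1{U-z},\frac1{z(U-z)}\big)$, $z\in[1,\lfloor U/2\rfloor]$.
\end{corollary}

\begin{corollary}\label{co-root}
Let $\beta>0$. For all $U$ and $m$, we have $R^*(m,\beta)\ge\sqrt{2/\beta}-1/2$. If $m\ge\sqrt\beta$, then $\limsup_{U\to\infty}R^*(m,\beta)\le2/\sqrt\beta+1$.
\end{corollary}

We now prove Theorem \ref{th-scheme}. The other statements are proved in Subsection \ref{sub-perf}.

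\subsection{Placement Phase}
Split every file into $z$ equal parts, indexed by $[z]$. The parts are handled by independent copies of one construction, which differ only in their renewal times. We describe one copy and write $W_i$ for the corresponding part of file $i$.

\subsubsection{Prefetching Stage}
Put $k=U-z$. Let $\mathbb F$ be a finite field of characteristic two containing distinct elements $c_0,\ldots,c_{U-1}$. Consider the algebras
\[
\mathcal A=\mathbb F[x_0,\ldots,x_{U-1}]/(x_0^2,\ldots,x_{U-1}^2),\qquad
\mathcal B=\mathbb F[y_0,\ldots,y_{k-2}]/(y_0^2,\ldots,y_{k-2}^2),
\]
where $\mathcal B=\mathbb F$ if $k=1$. In characteristic two, every linear form in these algebras has square zero. Hence
\[
\pi(x_u)=\sum_{j\in[k-1]}c_u^jy_j
\]
defines an algebra homomorphism $\pi:\mathcal A\to\mathcal B$. Any $k-1$ of the $\pi(x_u)$ are a basis of the linear forms of $\mathcal B$. The derivative $\partial_u=\partial/\partial x_u$ is also well defined on $\mathcal A$ and obeys the product rule. Put $D_u=\pi\circ\partial_u$. Then, for $f\in\mathcal A$,
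\begin{equation}\label{eq-leibniz}
\pi(x_wf)=\pi(x_w)\pi(f),\qquad D_u(x_wf)=\mathbf 1_{\{u=w\}}\pi(f)+\pi(x_w)D_uf.
\end{equation}

Let $\mathcal B^j$ be the space of forms of degree $j$ in $\mathcal B$. Let $\mathcal A_v^j$ be the space of forms of degree $j$ in $\mathcal A$ that do not involve $x_v$. For $f\in\mathcal A_v^j$, put
\[
J_v(f)=\big(\pi(f),(D_uf)_{u\ne v}\big).
\]

\begin{lemma}\label{le-rank}
The linear map $J_v$ has rank at most $\binom{k-1}j+z\binom{k-1}{j-1}$ on $\mathcal A_v^j$.
\end{lemma}
\begin{IEEEproof}
The kernel of $\pi$ on $\mathcal A_v^1$ has dimension $z$. Extend a basis of this kernel by $k-1$ forms to a basis of $\mathcal A_v^1$. Products of $j$ distinct basis forms span $\mathcal A_v^j$. If a product has two factors from the kernel, every term of each derivative keeps at least one of them. So $J_v$ maps it to zero. The stated number counts the remaining products.
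\end{IEEEproof}

A \emph{sharing} is a tuple $S=(S_v)_{v\in\mathcal U}$ with $S_v\in\mathcal A_v^{l-1}$. Its secret is
\[
\Gamma(S)=\Big(\sum_{v\in\mathcal U}c_v^j\,\pi(S_v)\Big)_{j\in[k]}\in(\mathcal B^{l-1})^k.
\]
In any tuple of forms indexed by $v$, we call the coefficient of $\prod_{w\in\mathcal T}x_w$ in the $v$-th form \emph{visible} to the users in $\mathcal T\cup\{v\}$.

\begin{lemma}\label{le-ramp}
The map $\Gamma$ is onto. Let $S$ be uniform on $\Gamma^{-1}(\omega)$, and let $\mathcal Z$ be a set of at most $z$ users. The joint distribution of the coefficients visible to members of $\mathcal Z$ does not depend on $\omega$.
\end{lemma}
\begin{IEEEproof}
We may assume $|\mathcal Z|=z$. Consider the sharings in which all these coefficients vanish. For each of the $k$ users $v\notin\mathcal Z$, the form $S_v$ is then an arbitrary form in the $k-1$ variables outside $\mathcal Z\cup\{v\}$. Thus $\pi(S_v)$ is an arbitrary element of $\mathcal B^{l-1}$. The Vandermonde matrix $(c_v^j)_{j\in[k],v\notin\mathcal Z}$ is invertible, so these sharings have all possible secrets. Adding one with secret $\omega'-\omega$ is a bijection from $\Gamma^{-1}(\omega)$ to $\Gamma^{-1}(\omega')$ that preserves the visible coefficients.
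\end{IEEEproof}

Regard $W_i$ as an element of $(\mathcal B^{l-1})^k$, which has $k\binom{k-1}{l-1}$ symbols. The server independently draws a uniform sharing $S_i=(S_{i,v})_v$ of each $W_i$ and a uniform key $K_v\in\mathcal A_v^l$ for each user $v$. Define the linear map
\[
\Phi_u(S)=\big(J_u(S_u),(D_uS_v)_{v\ne u}\big).
\]
User $u$ stores $(\Phi_u(S_i))_{i\in[N]}$ in its file cache and $\Phi_u(K)$ in its key cache, where $K=(K_v)_v$. These depend only on coefficients visible to $u$. By Lemma \ref{le-rank}, it suffices to have
\begin{align*}
M_0&=N\,\frac{\binom{k-1}{l-1}+(z+U-1)\binom{k-1}{l-2}}{k\binom{k-1}{l-1}}=Nm_{l,z},\\
M_1&=\frac{\binom{k-1}{l}+(z+U-1)\binom{k-1}{l-1}}{k\binom{k-1}{l-1}}=\frac1l+\frac{U+z-2}{U-z}.
\end{align*}

\subsubsection{Renewal Stage}
Update $t$ acts only on the copy with index $t\bmod z$. For each file $i$, an independent uniform $E_i\in\ker\Gamma$ is drawn. User $u$ receives $P_u^{(t)}=(\Phi_u(E_i))_{i\in[N]}$ and adds it to its file cache. This replaces $S_i$ by $S_i+E_i$ and gives $b=M_0/z$.

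\subsection{Delivery Phase}
Let $S_i$ now denote the sharing in force in epoch $T$. User $v$ broadcasts
\[
X_{v,\mathbf d}=J_v(Y_v),\qquad\text{where}\quad Y_v=K_v+\sum_{w\ne v}x_wS_{d_w,v}\in\mathcal A_v^l.
\]
By \eqref{eq-leibniz}, this signal is a function of $J_v(K_v)$ and the $J_v(S_{i,v})$, all of which user $v$ stores. By Lemma \ref{le-rank}, the load is at most
\[
U\,\frac{\binom{k-1}l+z\binom{k-1}{l-1}}{k\binom{k-1}{l-1}}=\frac Uk\left(\frac{k-l}l+z\right)=R_{l,z}.
\]

\subsection{Achievability}
The copies are independent, so it suffices to check one of them.

\textbf{Correctness:} For $v\ne u$, the signal of user $v$ contains
\[
D_uY_v=D_uK_v+\pi(S_{d_u,v})+\sum_{w\ne v}\pi(x_w)D_uS_{d_w,v}.
\]
User $u$ stores $D_uK_v$ and every $D_uS_{i,v}$, so it obtains $\pi(S_{d_u,v})$. It also stores $\pi(S_{d_u,u})$. Hence it can compute $\Gamma(S_{d_u})=W_{d_u}$.

\textbf{File Privacy:}
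i) Privacy against Users: The current sharings, the keys, and the library are jointly independent of the sharings of zero used so far. Together with the current cache of $u$, those sharings of zero determine its earlier caches. It is therefore enough to consider $Z_u^{(T)}$ and the forms $Y_v$.

The coefficient of $Y_v$ indexed by a set $\mathcal L$ is
\[
K_{v,\mathcal L}+\sum_{w\in\mathcal L}S_{d_w,v,\mathcal L\setminus\{w\}}.
\]
If it is visible to $u$, so is each summand, except possibly the one with $w=u$, which belongs to $S_{d_u}$. If it is not visible to $u$, it is masked by its own key coefficient, which is not visible to $u$ either. Thus the view of $u$ is a function of $S_{d_u}$, the visible coefficients of the other $S_i$, and independent uniform symbols. Lemma \ref{le-ramp} gives \eqref{eq-user}.

ii) Privacy against the Attacker: Given the library, the successive sharings of the files are independent, and each is uniform among the sharings of its file. Each is in force for at most $z$ epochs, so the attacker sees it through at most $z$ caches. Lemma \ref{le-ramp} gives \eqref{eq-attack}.

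\textbf{Security:} The keys make $(Y_v)_v$ uniform and independent of the library and all file caches. This gives \eqref{eq-secure} and completes the proof of Theorem \ref{th-scheme}.

\begin{remark}
The proof of \eqref{eq-user} allows a user to know all sharings of zero. Hence one user can draw them and send $P_u^{(t)}$ to each other user over a private link. No server is needed, and the total traffic is $(U-1)b$ files per update. The proof of \eqref{eq-secure} also shows that the attacker gains nothing by hearing the delivery.
\end{remark}

\section{Example}\label{sec-example}
The following small case shows how the signals are compressed. The scheme improves on full renewal in larger networks, as in Table \ref{tab}.

\begin{example}
Let $U=4$, $l=z=2$, and $\mathbb F=\mathbb F_4$. Then $k=2$ and $\pi(x_u)=y_0$ for all $u$.

\emph{Placement Phase:} Each half of file $i$ has two symbols. It is encoded into twelve symbols $s^i_{vw}$, $v\ne w$, such that it equals
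\[
\Big(\sum_v\tau^i_v,\ \sum_vc_v\tau^i_v\Big),\qquad\text{where}\quad\tau_v^i=\sum_{w\ne v}s^i_{vw}.
\]
User $u$ stores the six symbols $s^i_{uw},s^i_{wu}$, so $M_0=3N$. The halves are renewed alternately, so $b=3N/2$.

\emph{Delivery Phase:} For sender $0$, the coefficients of $Y_0$ are
\[
Y_{uw}=K_{uw}+s^{d_u}_{0w}+s^{d_w}_{0u},\qquad 1\le u<w\le3.
\]
User $1$ needs only $\tau_0^{d_1}$ from this sender, and it obtains this symbol from $Y_{12}+Y_{13}$. Similarly, users $2$ and $3$ need $Y_{12}+Y_{23}$ and $Y_{13}+Y_{23}$. These three sums add to zero, so two symbols are sent. The load is $4$, whereas sending all coefficients would cost $6$.
\end{example}

\section{Performance Analysis}\label{sec-perf}
\subsection{Numerical Results}
Table \ref{tab} compares full renewal with the new scheme for $U=100$. In each row, additional memory reduces the renewal rate without increasing the load.

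\begin{table}[h]
\centering
\caption{Values of \eqref{eq-points} for $U=100$}\label{tab}
\begin{tabular}{ccc@{\qquad}cccc}
\toprule
\multicolumn{3}{c}{Full renewal \cite{ZLC}}&\multicolumn{4}{c}{Theorem \ref{th-scheme}}\\
$l$&$M_0/N=b/N$&$R$&$(l,z)$&$M_0/N$&$b/N$&$R$\\
\midrule
10&0.1111&10&$(18,5)$&0.249&0.0498&9.77\\
5&0.0526&20&$(9,9)$&0.125&0.0139&19.90\\
2&0.0204&50&$(4,20)$&0.070&0.0035&48.75\\
\bottomrule
\end{tabular}
\end{table}

If all visible coefficients were stored and all coefficients of the $Y_v$ were sent, the choice $(9,9)$ would instead give $M_0/N=0.218$ and $R=24.5$.

\subsection{Performance}\label{sub-perf}
\subsubsection{The converse}
Fix any scheme that satisfies \eqref{eq-correct} and \eqref{eq-attack}. Let $I_s(t)$ be the average of $I(\mathcal W;Z_{\mathcal S}^{(t)})/B$ over all sets $\mathcal S$ of $s$ users. Since the scheme may vary with time, we average over $t$ with a Banach limit $\langle\cdot\rangle$. This is a positive, shift-invariant linear functional on bounded sequences that extends the ordinary limit.

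\begin{lemma}[Lifetime decomposition]\label{le-life}
There are $\lambda_1,\ldots,\lambda_U\geq0$ satisfying \eqref{eq-budget} such that, for all $s\in[1,U]$,
\[
\langle I_s(t)\rangle\le sM_1+\sum_z\lambda_z(s-z)^+.
\]
\end{lemma}
\begin{IEEEproof}
For each $u$, the sequence $(Z_u^{(t)})_t$ is a Markov chain, because $P_u^{(t)}$ is independent of the past. Define
\[
h(j)=\frac1{UB}\sum_u\big\langle H(Z_u^{(t+j)}\mid Z_u^{(t)})\big\rangle.
\]
Then $h(0)=0$, $h(1)\le b$, and $h(j)\le M_0$. The function $h$ is concave, as is familiar for stationary chains \cite[Ch.~4]{CT}. Indeed, shift invariance and the Markov property give
\[
\Delta_j:=h(j)-h(j-1)=\frac1{UB}\sum_u\big\langle I(Z_u^{(t)};Z_u^{(t+j-1)}\mid Z_u^{(t-1)})\big\rangle,
\]
so $\Delta_1\ge\cdots\ge\Delta_U\ge0$ by data processing. Put $\lambda_z=z(\Delta_z-\Delta_{z+1})$ for $z<U$, and $\lambda_U=U\Delta_U$. Then
\begin{equation}\label{eq-h}
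h(j)=\sum_z\frac{\lambda_z}z\min\{j,z\},\qquad j\in[0,U].
\end{equation}
The cases $j=U$ and $j=1$ give \eqref{eq-budget}.

Now take distinct users $u_0,\ldots,u_{s-1}$, forming a set $\mathcal S$, and let $t\ge U$. Let the attacker copy the file cache of $u_j$ twice, in epochs $t-j$ and $t-j+s$. These $2s$ epochs are distinct, so its view $V$ is independent of $\mathcal W$ by \eqref{eq-attack}. Hence
\begin{align*}
I(\mathcal W;Z_{\mathcal S}^{(t)})
&\le I(\mathcal W;V,Z_{1,\mathcal S})+H(Z_{\mathcal S}^{(t)}\mid V,Z_{1,\mathcal S})\\
&\le sM_1B+\sum_{j\in[s]}H\big(Z_{u_j}^{(t)}\mid Z_{u_j}^{(t-j)},Z_{u_j}^{(t-j+s)}\big).
\end{align*}
Every Markov chain $Q_1\to Q_2\to Q_3$ satisfies
\[
H(Q_2\mid Q_1,Q_3)=H(Q_2\mid Q_1)+H(Q_3\mid Q_2)-H(Q_3\mid Q_1).
\]
Averaging over the ordered users and over $t$ therefore gives
\[
\langle I_s(t)\rangle\le sM_1+\sum_{j\in[s]}\big(h(j)+h(s-j)-h(s)\big).
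\]
The claim follows from \eqref{eq-h} and the identity
\[
\sum_{j\in[s]}\big(\min\{j,z\}+\min\{s-j,z\}-\min\{s,z\}\big)=z(s-z)^+.
\]
For $s\le z$, each term of this sum is zero. For $s>z$, the sum is $z(z-1)+2z(s-z)+z-sz=z(s-z)$.
\end{IEEEproof}

\begin{lemma}\label{le-delivery}
For every epoch $t$,
\[
R\ge\sum_{s=1}^{U-1}\frac U{U-s}\left(1-\frac{I_s(t)}{N-s+1}\right)^+.
\]
\end{lemma}
\begin{IEEEproof}
Let delivery occur in epoch $t$, and omit $t$ from the notation. Choose a uniform ordering $u_1,\ldots,u_U$ of the users and, independently, a uniform demand vector with distinct entries. Entropies are computed for fixed choices, and $\mathbb E$ averages over the choices. Let $Q_s=(Z_{u_j},W_{d_{u_j}})_{j\le s}$, and put
\[
A_s=\mathbb E\,H(X_{\mathbf d}\mid Q_s),\qquad G_s=\mathbb E\,H(W_{d_{u_s}}\mid Q_{s-1},Z_{u_s}).
\]
By correctness, $\mathbb E\,H(X_{\mathbf d}\mid Q_{s-1},Z_{u_s})=G_s+A_s$.

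Given $Q_{s-1}$, only the signals of the remaining $U-s+1$ users are unknown, and $u_s$ is uniform among those users. Subadditivity gives $\mathbb E\,H(X_{u_s,\mathbf d}\mid Q_{s-1})\ge A_{s-1}/(U-s+1)$. Since $Z_{u_s}$ determines $X_{u_s,\mathbf d}$,
\[
G_s+A_s\le\mathbb E\,H(X_{\mathbf d}\mid Q_{s-1},X_{u_s,\mathbf d})\le\frac{U-s}{U-s+1}A_{s-1}.
\]
Divide by $U-s$ and sum over $s\in[1,U-1]$. The terms telescope to
\[
\sum_{s=1}^{U-1}\frac{G_s}{U-s}\le\frac{A_0}U\le\frac{RB}U.
\]
Finally, $d_{u_s}$ is uniform among the $N-s+1$ files not yet requested. Hence
\[
(N-s+1)G_s\ge\mathbb E\,H(\mathcal W\mid Q_{s-1},Z_{u_s})\ge(N-s+1-I_s)B.
\]
Together with $G_s\ge0$, this proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th-converse}]
Apply $\langle\cdot\rangle$ to Lemma \ref{le-delivery}. Since $\langle f^+\rangle\ge\langle f\rangle^+$, Lemma \ref{le-life} gives \eqref{eq-converse}. All caches together determine the signals for every demand, and hence the library. So $I_U(t)=N$, which gives $F(U)+UM_1\ge N$. The $\lambda_z$ are bounded by $M_0$, so the statement passes to limits of schemes by compactness.
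\end{IEEEproof}

\subsubsection{The factor of two}
We will split the bound \eqref{eq-converse} into one term for each lifetime. For an integer $z\ge1$ and a real $\sigma$ with $z<\sigma\le U$, define
\[
C(z,\sigma)=\sum_{1\le s<\sigma}\frac U{U-s}\min\left\{1,\frac{\sigma-s}{\sigma-z}\right\}.
\]
For real $\delta>0$, we have
\begin{equation}\label{eq-sums}
\sum_{j\ge0}\Big(1-\frac j\delta\Big)^+\ge\frac{\delta+1}2,\qquad
\sum_{j\ge0}j\Big(1-\frac j\delta\Big)^+\ge\frac{\delta^2-1}6.
\end{equation}
Indeed, after multiplication by $\delta$, each left side is the linear interpolation of the convex right side between the nonnegative integers.

The next lemma controls the loss caused by $l$ being an integer.

\begin{lemma}\label{le-round}
Let $k\ge2$ and $\mu_l=kl/(k+1-l)$. For every real $\mu$ with $1\le\mu\le k$, there is a random $L\in[1,k]$ such that
\[
\mathbb E\,\mu_L=\mu,\qquad \mathbb E\,\frac1L\le\frac1{k+1}+\frac1{\mu-1/4}.
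\]
\end{lemma}
\begin{IEEEproof}
Since $\mu_1=1$ and $\mu_k=k^2$, there is $l$ with $\mu_l\le\mu\le\mu_{l+1}$ and $\mu_l<k$. The last condition gives $l\le k/2$. Let $L\in\{l,l+1\}$ satisfy $\mathbb E\,\mu_L=\mu$. Write $p=\mu_l$, $p'=\mu_{l+1}$, and $e=p'-p$. We have
\[
\frac1L=\frac1{k+1}+\frac k{(k+1)\mu_L},\qquad \mathbb E\,\frac1{\mu_L}=\frac{p+p'-\mu}{pp'}.
\]
Also, $4(p+p'-\mu)(\mu-\frac14)\le(p+p'-\frac14)^2$. It thus suffices to show $(p+p'-\frac14)^2\le4pp'(k+1)/k$, that is,
\begin{equation}\label{eq-need}
e^2-\frac e2-p+\frac1{16}\le\frac{4pp'}k.
\end{equation}
Direct calculation gives
\[
e=\frac{k(k+1)}{(k-l)(k+1-l)}=\frac{(k+1)p}{l(k-l)},\qquad \frac{4pp'}k=\frac{4l(l+1)}{k+1}\,e.
\]
Using $l\le k/2$ and $k\ge2$,
\[
e-1=\frac l{k-l}+\frac{lk}{(k-l)(k+1-l)}\le\frac{3l+4l}{k+1}\le\frac{4l(l+1)-1}{k+1}.
\]
Multiplying by $e$, we see that the left side of \eqref{eq-need} minus its right side is at most
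\[
\frac e2-\frac e{k+1}-p+\frac1{16}=\frac{(k-1)p}{2l(k-l)}-p+\frac1{16}.
\]
This is negative, since $l(k-l)\ge k-1$ and $p\ge1$.
\end{IEEEproof}

\begin{lemma}\label{le-one}
For all $z$ and $\sigma$ as above,
\[
\left(\frac1{\sigma-z},\ \frac1{z(\sigma-z)},\ 2C(z,\sigma)\right)\in\mathcal R.
\]
\end{lemma}
\begin{IEEEproof}
If $z\ge2$ and $2z-1\ge\sigma$, replacing $z$ by $z-1$ increases none of the three coordinates. If $\sigma<2$, the same is true of replacing $\sigma$ by $2$. We may therefore assume $\sigma\ge2$ and $2z-1<\sigma$, so that $z\le U/2$. Put
\[
k=U-z,\qquad a=z-1,\qquad\delta=\sigma-z,\qquad q=2k+a+1.
\]
Then $\max\{1,a\}\le\delta\le k$ and $R_{l,z}/U=1/l+a/k$. If $k=1$, then $U=2$, and the point $(m_{1,1},m_{1,1},R_{1,1})=(1,1,2)$ proves the claim. Let $k\ge2$. We have
\[
\frac{C(z,\sigma)}U=\sum_{j=1}^a\frac1{k+j}+\sum_{0\le j<\delta}\frac{1-j/\delta}{k-j}.
\]
Apply Jensen's inequality to the first sum. In the second, use $\frac1{k-j}\ge\frac1k+\frac j{k^2}$ and \eqref{eq-sums}. This gives
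\begin{equation}\label{eq-C}
\frac{2C(z,\sigma)}U\ge\frac{4a}q+\frac{\delta+1}k+\frac{\delta^2-1}{3k^2}.
\end{equation}

i) Suppose that $3a+1\ge2k$. Then $4a/q\ge1-2/q\ge1-1/k$. So the right side of \eqref{eq-C} is at least $1+a/k=R_{1,z}/U$. Since $m_{1,z}=1/k\le1/\delta$, the point with $l=1$ suffices.

ii) Suppose that $3a+2\le2k$. Put $\kappa=\frac{k+1}{k+1+2a}$ and $\eta=k/\delta-1$. By \eqref{eq-points}, $km_{l,z}-1=(\mu_l-1)/\kappa$. Apply Lemma \ref{le-round} with $\mu=1+\kappa\eta$, which lies between $1$ and $k$. We obtain $\mathbb E\,m_{L,z}=1/\delta$ and
\begin{equation}\label{eq-ER}
\frac{\mathbb E\,R_{L,z}}U\le\frac ak+\frac1{k+1}+\frac1{\kappa\eta+3/4}.
\end{equation}
Since $(\kappa\eta+\frac34)(\eta+\frac34)\ge\frac34\eta(1+\sqrt\kappa)^2\ge\frac34\eta(1+3\kappa)$,
\[
\frac1{\kappa\eta+3/4}-\frac1{\eta+3/4}\le\frac{4(1-\kappa)}{3(1+3\kappa)}=\frac{4a}{3(q+1)}.
\]
Moreover,
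\[
\frac1{\eta+3/4}=\frac\delta k+\frac{\delta^2}{k(4k-\delta)}\le\frac\delta k+\frac{\delta^2}{3k^2},\qquad
\frac1{k+1}\le\frac1k-\frac1{3k^2}.
\]
Finally, $q\ge3$ and $3q-1\le8k$ give
\[
\frac4q-\frac4{3(q+1)}=\frac{8q+12}{3q(q+1)}\ge\frac8{3q-1}\ge\frac1k.
\]
These estimates show that the right side of \eqref{eq-ER} is at most the right side of \eqref{eq-C}. Thus the stated triple dominates the mean of $(m_{L,z},m_{L,z}/z,R_{L,z})$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th-gap}]
Let $N'=N/\gamma=N-U(M_1+1)$. Take $\lambda_z$ and $F$ from Theorem \ref{th-converse}, and regard $F$ as a continuous nondecreasing function of a real variable. Since $F(1)=0$ and $F(U)\ge N'$, there is $\sigma$ with $1<\sigma\le U$ and $F(\sigma)=N'$. The weights
\[
\alpha_z=\lambda_z(\sigma-z)/N',\qquad 1\le z<\sigma,
\]
sum to one. By \eqref{eq-budget},
\begin{equation}\label{eq-mix1}
\sum_z\frac{\alpha_z}{\sigma-z}\le\frac{\gamma M_0}N,\qquad
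\sum_z\frac{\alpha_z}{z(\sigma-z)}\le\frac{\gamma b}N.
\end{equation}
For each integer $s$ with $1\le s<\sigma$,
\[
1-\frac{F(s)+sM_1}{N-s+1}\ge\frac{N'-F(s)}N=\frac1\gamma\sum_z\alpha_z\min\left\{1,\frac{\sigma-s}{\sigma-z}\right\}.
\]
Hence \eqref{eq-converse} implies
\begin{equation}\label{eq-mix2}
\gamma R\ge\sum_z\alpha_zC(z,\sigma).
\end{equation}
By \eqref{eq-mix1} and \eqref{eq-mix2}, the triple in the theorem dominates a convex combination of the triples in Lemma \ref{le-one}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{co-two}]
Theorem \ref{th-scheme} gives the upper bound. Theorem \ref{th-gap} gives the lower bound, since $\gamma\to1$ and $\mathcal R$ is closed. The last assertion follows from $m_{l,z}\ge m_{1,z}=1/(U-z)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{co-root}]
By \eqref{eq-sums},
\[
C(z,\sigma)\ge z+\frac{\sigma-z}2-\frac12\ge\sqrt{2z(\sigma-z)}-\frac12.
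\]
The convexity of $x\mapsto x^{-1/2}$, together with \eqref{eq-mix1} and \eqref{eq-mix2}, gives $\gamma R\ge\sqrt{2N/(\gamma b)}-1/2$. Letting $N\to\infty$ proves the lower bound.

For the upper bound, take $z=\lceil1/\sqrt\beta\rceil$ and the largest $l$ with $m_{l,z}\le\sqrt\beta$. Then $m_{l,z}/z\le\beta$. As $U\to\infty$, we have $l/(U-l)\to\sqrt\beta$, so $R_{l,z}\to z+1/\sqrt\beta\le2/\sqrt\beta+1$.
\end{IEEEproof}

\begin{remark}
The square-root order persists if $\mathbf P^{(t)}$ may depend on the files and the caches, as when the server sends the updates. In that case,
\[
\langle H(Z_u^{(t)}\mid Z_u^{(t+j)})\rangle=\langle H(Z_u^{(t)}\mid Z_u^{(t-j)})\rangle\le jbB
\]
still holds, by shift invariance. Copying $s$ caches once each, in epochs $t,t-1,t+1,t-2,\ldots$, gives $\langle I_s(t)\rangle\le sM_1+\lfloor s^2/4\rfloor b$. For large libraries, the case $s=U$ forces $\beta U^2\ge4$. Lemma \ref{le-delivery} then bounds the load below by $\sum_{s\ge1}(1-\beta s^2/4)^+\ge\frac4{3\sqrt\beta}-1$.
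\end{remark}

\section{Conclusion}\label{sec-end}
We treated renewal as a third resource in proactive D2D coded caching, under perfect privacy against an attacker who copies one file cache per epoch. For large libraries, we found the exact feasible region of memory and renewal rate, and the optimal load within a factor of two. With many users and ample memory, the renewal rate needed for a load $R$ has order $N/R^2$. The exact load remains open, as does the trade-off for libraries of size comparable to the number of users.

\end{document}
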